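# Tight Regret Bounds for Drifting Thresholds and Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of concept drift of Crammer, Even-Dar, Mansour, and Vaughan, an adversary selects the labels and the input distribution at every step, subject to the condition that nearby functions disagree with probability at most $\lambda$. The learner competes with sequences in which each function is near its predecessor. We determine the optimal long-run regret per step for the two classes studied in that work: thresholds ($d=1$) that move a bounded distance per step, and hyperplanes through the origin of $\mathbb R^d$ that turn by a bounded angle. When $\lambda d\le1$, it is
$$\Theta\Big(\sqrt{\lambda d}\,\ln^{3/4}\frac{e}{\lambda d}\Big).$$
The lower bound uses a single input distribution and holds even against a sequence fixed in advance. The upper bound is achieved by an inefficient algorithm and holds against the best sequence in hindsight. For general classes these two benchmarks are far apart. The worst-case long-run hindsight regret over classes of $N$ functions is $\Theta(\min\{1,\lambda N\})$. The $O((\lambda\ln N)^{1/3})$ bound of Crammer et al. is therefore valid for sequences fixed in advance, but false for regret in hindsight.

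## 1 Introduction

Suppose that a learner must label a stream of messages as relevant or irrelevant, and that the meaning of relevance changes gradually. No fixed classifier stays accurate for long, so the natural benchmark is a sequence of classifiers that moves a little at each step. Under 0/1 loss this benchmark is out of reach if the inputs are arbitrary, since they can be placed exactly where consecutive classifiers disagree.

Crammer et al. [7] proposed a model that removes this obstacle. The adversary may use an entirely new input distribution at each step, provided that it gives weight at most $\lambda$ to the region on which any two nearby functions disagree. When some slowly moving sequence labels the data perfectly, they showed that the error per step scales as $\sqrt\lambda$, and that this is optimal for thresholds. For arbitrary labels, they gave a bound of $O((\lambda\ln N)^{1/3})$ for classes of size $N$, with no matching lower bound. We ask how far the results for arbitrary labels can be improved.

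For general classes, the answer depends on when the competing sequence is chosen. Crammer et al. define regret with respect to the best sequence in hindsight, while their proof treats a sequence fixed in advance. We give a simple example in which $\lambda\ln N$ tends to zero and every algorithm has hindsight regret $1/2$ per step. The correct dependence on $N$ turns out to be linear.

Our main result shows that thresholds and hyperplanes behave much better, and identifies their rate. For $\lambda d\le 1$, long horizons, and sufficiently few large shifts, the optimal regret per step is $\Theta(\sqrt{\lambda d}\ln^{3/4}(e/(\lambda d)))$ under either benchmark, with absolute constants. So for these classes the exponent $1/3$ improves to $1/2$, but no algorithm attains $O(\sqrt{\lambda d})$.

For the lower bound, we hide a path that moves on logarithmically many time scales at once. The labels favor this path on every scale, yet to an observer who does not know the path they are exactly fair coin flips. For the upper bound, we approximate the competing path at the same scales. A Gaussian perturbation argument then shows that hindsight gains little on finer scales. The resulting algorithm is not computationally efficient.

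## 2 Related Work

Helmbold and Long [11] studied a target that drifts under a fixed input distribution. When the joint distribution of inputs and labels moves by $\Delta$ in total variation per step, Barve and Long [1] and Long [15] showed that the optimal agnostic excess error is of order $(d\Delta)^{1/3}$ for VC dimension $d$. Their benchmark is the best function for the current distribution. That function need not move slowly, so their lower bound does not apply here.

Later work obtains square-root rates by restricting the labels. Hanneke et al. [10] gave an efficient algorithm with error $\tilde O(\sqrt{d\Delta})$ for noiseless hyperplanes under the uniform distribution. Ma et al. [16] showed that the optimal excess error under Massart noise bounded away from $1/2$ is $\tilde\Theta(\sqrt{d\Delta})$. Another line of work allows arbitrary data but uses a convex loss. Cavallanti et al. [2] bounded mistakes in terms of the hinge loss of a drifting hyperplane, and Zhang et al. [20] showed that the optimal total regret for convex losses against a path of length $P$ is of order $\sqrt{T(1+P)}$, with no logarithmic factor.

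Smoothed online learning [9, 17] also allows the input distribution to change, but assumes a density bound with respect to a common measure. The distributions here may be purely atomic. We know of no published improvement on the exponent $1/3$ for arbitrary labels in the model of [7].

The exponent $3/4$ comes from the planar matching theorems of Shor [18] and Leighton and Shor [14]. Talagrand [19] explained it through the geometry of ellipsoids, and Cheng et al. [6] recently studied the asymptotics of a white-noise version. A drifting threshold traces a Lipschitz curve in the plane. With uniform inputs and random labels, its hindsight advantage is essentially the discrepancy studied in these papers, and Rakhlin et al. [17] relate such quantities to regret when the inputs are i.i.d. We borrow the multiscale tent construction and the ellipsoid argument from this literature. What we add is the sharp rate in every dimension, an upper bound for adaptively chosen distributions, and a labeling rule that makes the lower bound hold for a path fixed in advance.

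Our aggregation rule combines the Prod update [5], a mixture over learning rates [12], and the idea of adding the predictions of separate learners [8]. Chaining was used for online prediction by Cesa-Bianchi and Lugosi [3]. The comparison between a linear classifier and its Gaussian perturbation is familiar from PAC-Bayesian analysis [13].

## 3 The Model

We use the unrealizable setting of [7] with 0/1 loss. Let $\mathcal F$ be a class of functions from $\mathcal X$ to $\{-1,+1\}$, and let $\texttt{near}$ be a binary relation on $\mathcal F$. A sequence $f_1,\dots,f_T$ is *$K$-shift legal* if $\texttt{near}(f_t,f_{t+1})$ fails for at most $K$ values of $t$. Let $\Phi_K$ be the set of these sequences. We call the sequences in $\Phi_0$ simply *legal*.

**Definition 1 ([7])** *A distribution $D$ on $\mathcal X$ is $\lambda$-good if $D(f\ne f')\le\lambda$ whenever $\texttt{near}(f,f')$ holds.*

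At time $t$, the adversary chooses a $\lambda$-good distribution $D_t$ and a conditional distribution of the label given the input. Both may depend on the history. The learner sees $x_t\sim D_t$, makes a possibly randomized prediction $\hat y_t$, and then sees the label $y_t$. For a sequence $f=(f_1,\dots,f_T)$, let
$$\mathrm{Reg}(f)=\frac1T\sum_{t=1}^T\big(\mathbf 1[\hat y_t\ne y_t]-\mathbf 1[f_t(x_t)\ne y_t]\big).$$
We consider two minimax values:
$$R^{\rm hind}_{T,K}=\inf_{\rm learner}\ \sup_{\rm adversary}\mathrm E\Big[\sup_{f\in\Phi_K}\mathrm{Reg}(f)\Big],\qquad R^{\rm fix}_{T,K}=\inf_{\rm learner}\ \sup_{\rm adversary}\ \sup_{f\in\Phi_K}\mathrm E[\mathrm{Reg}(f)].$$
The first corresponds to the definition of regret in [7]. Both are nondecreasing in $K$, and $R^{\rm fix}_{T,K}\le R^{\rm hind}_{T,K}$. Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

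## 4 General Finite Classes

Definition 1 limits the weight on which each near pair disagrees, but says little about the union of these regions. A sequence chosen in hindsight can exploit the whole union.

**Theorem 2** *Let $N\ge2$ and $0<\lambda\le1$. There are a class of $N$ functions and a relation $\texttt{near}$ such that, for all $T$ and $K$,*
$$R^{\rm hind}_{T,K}\ge\min\{(N-1)\lambda/4,\ 1/2\}.$$
*Conversely, $R^{\rm hind}_{T,0}\le(N-1)\lambda+\sqrt{\ln N/(2T)}$ for every class of $N$ functions and every relation that admits a $\lambda$-good distribution.*

**Proof:** Let $\mathcal X=\{0,\dots,N-1\}$. Let $h_0$ be identically $-1$, and for $i\ge1$ let $h_i$ be $+1$ only at $i$. Declare all pairs near. Put weight $p=\min\{\lambda/2,1/(N-1)\}$ on each nonzero point and the remaining weight on $0$. This distribution is $\lambda$-good.

Label the point $0$ by $-1$, and label every other input by a fresh fair coin. Any learner errs with probability at least $(N-1)p/2$ at each step. The sequence that uses $h_{x_t}$ when $y_t=+1$ and $h_0$ otherwise is legal and never errs.

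For the converse, take a spanning forest of the undirected graph of near pairs. Let $B$ be the set of inputs on which the two ends of some forest edge disagree. Then $D_t(B)\le(N-1)\lambda$. A legal sequence stays in one component, so all its members agree with its first member outside $B$. It remains to run exponential weights on $\mathcal F$, which has average regret at most $\sqrt{\ln N/(2T)}$ to the best single function [4, Theorem 2.2]. ■

With $N=\lceil2/\lambda\rceil+1$, the hindsight regret is at least $1/2$ while $(\lambda\ln N)^{1/3}\to0$. Thus Theorem 3 of [7] does not hold for $R^{\rm hind}$. Its proof compares expected losses for a given sequence, and establishes the bound for $R^{\rm fix}$. The example does not affect the realizable results of [7], in which the target is chosen before the input is drawn.

The functions $h_i$ can be realized by hyperplanes in $\mathbb R^3$, by placing the inputs on a small circle of the sphere. A positive result for hyperplanes must therefore use the particular definition of $\texttt{near}$.

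## 5 Drifting Thresholds and Hyperplanes

We now turn to the two classes analyzed in [7].

* **Thresholds** ($d=1$). Here $x,u\in[0,1]$, and $f_u(x)=+1$ if and only if $x\ge u$. Two thresholds are near if they differ by at most $\gamma$. As in [7], we assume $0<\gamma\le\lambda$.
* **Hyperplanes** ($d\ge2$). Here $x$ and $u$ are unit vectors in $\mathbb R^d$, and $f_u(x)=\mathrm{sign}(u\cdot x)$ with $\mathrm{sign}(0)=+1$. Two vectors are near if the angle between them is at most $\gamma\in(0,\pi/2)$. We assume $\gamma\le\pi\lambda$. Otherwise there is no $\lambda$-good distribution, since a uniformly random pair at angle $\gamma$ disagrees on any given input with probability $\gamma/\pi$.

Throughout this section we assume $\lambda d\le1$ and write
$$L=\ln\frac e{\lambda d}.$$

### 5.1 A Lower Bound

The idea is as follows. Motion at speed $\beta$ on a single time scale can force regret of order $\sqrt{\beta d}$ per step, whichever scale is used. There are $J\approx L$ usable scales. Velocities on different scales add in the mean square, so each scale can be given speed $\beta\approx\lambda/\sqrt J$. The total is then $J\sqrt{\beta d}\approx\sqrt{\lambda d}\,J^{3/4}$. The difficulty is to keep the signal on fine scales from revealing the motion on coarse scales.

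The first lemma lets us treat both classes together. Its proof is in the appendix.

**Lemma 3** *Let $k=1$ for thresholds and $k=d-1$ for hyperplanes. There are a $\lambda$-good distribution $D$ and functions $F_w\in\mathcal F$, indexed by $w\in\mathbb R^k$ with $\|w\|\le1/2$, such that $\texttt{near}(F_w,F_{w'})$ holds whenever $\|w-w'\|\le\lambda$, and for all $w,w'$,*
$$\|w-w'\|/4\le D(F_w\ne F_{w'})\le\|w-w'\|.$$
*For hyperplanes with $\gamma=\pi\lambda$, the distribution $D$ is uniform on the sphere.*

**The hidden path.** We make no attempt to optimize constants. Set
$$s=2^{-36}\lambda,\qquad m=2\big\lceil(k/s^3)^{1/4}\big\rceil,\qquad J=\Big\lfloor\log_{128}\frac1{sm}\Big\rfloor,\qquad n=128^Jm,\qquad\beta=\frac s{4\sqrt J}.$$
We have $2(sk)^{1/4}\le sm\le4(sk)^{1/4}=(\lambda k)^{1/4}/128$. It follows that $J\ge\max\{1,cL\}$ and $n\le1/s$. Also $sk\le128^{-4J}/16$, and hence
$$\beta m^2\ge k/\sqrt{Jsk}\ge4k.\tag{1}$$

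For $j=1,\dots,J$, divide $\{1,\dots,n\}$ into $q_j=128^j$ consecutive *level-$j$ blocks* of length $m_j=n/q_j$. Let $\psi_j(t)$ be the distance from $t$ to the nearest multiple of $m_j$. This tent function sums to $m_j^2/4$ on each block. Each block $Q$ receives an independent uniform vector $\sigma_Q\in\{-1,+1\}^k$. We write $\sigma_j$ for all the signs of level $j$, and $\sigma_{<j}$ for those of the earlier levels.

We define paths $w^0,\dots,w^J$ on $\{0,\dots,n\}$, all equal to zero at time $0$, starting with $w^0\equiv0$. By induction, the velocity $w^{j-1}_t-w^{j-1}_{t-1}$ will be constant on each level-$j$ block $Q$. Call $Q$ *active* if this velocity has norm at most $s/2$, and set
$$w^j_t=w^{j-1}_t+\mathbf 1[Q\text{ is active}]\,\beta\,\psi_j(t)\,\sigma_Q/\sqrt k\qquad(t\in Q).$$

On an active block, this adds a vector of norm $\beta$ to the velocity on the first half and subtracts it on the second half. So the speed never exceeds $s$, and each level raises the time average of the squared speed by at most $\beta^2$. This average is thus at most $J\beta^2=s^2/16$. By Markov's inequality, at least three quarters of the blocks of each level are active.

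Summing a geometric series gives $\|w_t^j\|\le\beta n/128\le1/2$ and
$$\|w^J_t-w^j_t\|\le\beta m_j/128.\tag{2}$$
In particular, the sequence $(F_{w^J_t})_t$ is legal for every choice of signs.

**The labels.** Each $x_t$ is drawn from $D$, independently of the signs and the past. Let $S_t=(x_1,y_1,\dots,x_t,y_t)$. Once the joint law of the signs and $S_{t-1}$ has been defined, put
$$Z^j_t=\tfrac12F_{w^j_t}(x_t),\qquad\Delta^j_t=Z^j_t-\mathrm E\big[Z^j_t\mid\sigma_{<j},S_{t-1},x_t\big].$$
Given all the signs, $S_{t-1}$, and $x_t$, draw $y_t\in\{-1,+1\}$ with mean
$$\sum_{j=1}^J\theta_j\Delta^j_t,\qquad\text{where }\ \theta_j=\sqrt{k/(4\mu_j)}\ \text{ and }\ \mu_j=\beta m_j^2.$$
This is possible because $|\Delta^j_t|\le1$ and, by (1), $\sum_j\theta_j\le1/2$.

Each $\Delta^i_t$ is a function of $(\sigma_{\le i},S_{t-1},x_t)$ and has mean zero given $(\sigma_{<i},S_{t-1},x_t)$. Consequently,
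$$\mathrm E[y_t\mid\sigma_{\le j},S_{t-1},x_t]=\sum_{i\le j}\theta_i\Delta^i_t\qquad(0\le j\le J).\tag{3}$$
The case $j=0$ says that, after averaging over the signs, the labels are independent fair coins, independent of the inputs. The other cases let us show that each level stays hidden even from an observer who knows the coarser ones.

**Lemma 4** *For each $j$, $\ \sum_{t=1}^n\mathrm E[(\Delta^j_t)^2]\ge q_j\mu_j/64$.*

**Proof:** Fix $t$ in a level-$j$ block $Q$. Let $\sigma'_j$ be a conditionally independent copy of $\sigma_j$ given $(\sigma_{<j},S_{t-1})$, and let $\rho_t=\|\sigma_Q-\sigma'_Q\|/\sqrt k\le2$. Then $\mathrm E[(\Delta^j_t)^2]$ is half the probability that the two copies give different values of $Z_t^j$. Since $x_t$ is independent of both copies and of $\sigma_{<j}$, Lemma 3 gives
$$\tfrac18\,\beta\psi_j(t)\,\mathrm E\big[\mathbf 1[Q\text{ is active}]\,\rho_t\big]\ \le\ \mathrm E[(\Delta^j_t)^2]\ \le\ \beta\psi_j(t).\tag{4}$$

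We use the upper bound in (4) to limit the information in the data. Consider $\pm1$ variables with means $\alpha+\delta$ and $\alpha$, where $|\alpha|\le1/2$. The KL divergence of the first from the second is at most the $\chi^2$ divergence, which is $\delta^2/(1-\alpha^2)\le4\delta^2/3$. By the chain rule, (3), and (4),
$$I(\sigma_j;S_n\mid\sigma_{<j})\le\frac43\theta_j^2\sum_t\mathrm E[(\Delta^j_t)^2]\le\frac43\cdot\frac k{4\mu_j}\cdot\frac{q_j\mu_j}4=\frac{kq_j}{12}.$$

The $kq_j$ signs in $\sigma_j$ are independent given $\sigma_{<j}$. So the left side is at least the sum of their individual conditional mutual informations with $S_n$. By Pinsker's inequality, each of these is at least half the expected square of the posterior mean of the sign. Writing $\delta_Q=\frac1k\mathrm E\|\mathrm E[\sigma_Q\mid\sigma_{<j},S_n]\|^2$, we obtain $\sum_Q\delta_Q\le q_j/6$.

Since $\rho_t\ge\rho_t^2/2$,
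$$\mathrm E[\rho_t\mid\sigma_{<j},S_{t-1}]\ge1-\tfrac1k\big\|\mathrm E[\sigma_Q\mid\sigma_{<j},S_{t-1}]\big\|^2.$$
By Jensen's inequality, the subtracted term has expectation at most $\delta_Q$. Whether $Q$ is active is determined by $\sigma_{<j}$. Summing the lower bound in (4) therefore gives
$$\sum_t\mathrm E[(\Delta^j_t)^2]\ge\frac{\mu_j}{32}\sum_Q\big(\Pr(Q\text{ is active})-\delta_Q\big)\ge\frac{q_j\mu_j}{32}\Big(\frac34-\frac16\Big)\ge\frac{q_j\mu_j}{64}.\qquad■$$

**Theorem 5** *For thresholds and hyperplanes with $\lambda d\le1$, every $K\ge0$, and every $T\ge C/\lambda$,*
$$R^{\rm fix}_{T,K}\ge c\sqrt{\lambda d}\,L^{3/4}.$$
*Moreover, every algorithm has expected hindsight regret at least this large when the inputs are i.i.d. from $D$ and the labels are independent fair coins.*

**Proof:** Consider one period of $n$ steps with random signs. By (3), the learner errs with probability exactly $1/2$ at each step. The hidden sequence has loss $1/2-y_tZ^J_t$. The expected total regret to it is therefore
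$$\sum_t\mathrm E[y_tZ^J_t]=\sum_j\theta_j\sum_t\mathrm E[\Delta^j_tZ^J_t].$$
We have $\mathrm E[\Delta^j_tZ^j_t]=\mathrm E[(\Delta^j_t)^2]$. Also $\mathrm E|Z^J_t-Z^j_t|\le\beta m_j/128$, by (2) and Lemma 3. Since $|\Delta_t^j|\le1$ and $n\beta m_j=q_j\mu_j$, Lemma 4 shows that the regret is at least
$$\sum_{j=1}^J\theta_jq_j\mu_j\Big(\frac1{64}-\frac1{128}\Big)=\frac{Jn\sqrt{k\beta}}{256}=\frac{n\sqrt{ks}\,J^{3/4}}{512}\ge cn\sqrt{\lambda d}\,L^{3/4}.$$

The path starts and ends at $0$, so we can join $\lfloor T/n\rfloor$ independent periods into one legal sequence. These cover at least half the steps when $T\ge1/s$. On the remaining steps, stay at $0$ and use fair labels.

Averaged over the signs, the data consist of i.i.d. inputs with fair labels, and the best sequence in hindsight is at least as good as the hidden one. This proves the second claim. For the first, given a learner, fix a value of the signs for which its conditional expected regret is at least the average. This value determines both an adversary and a legal sequence before the game begins. ■

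### 5.2 A Matching Algorithm

We begin with a rule for competing against sums of simple predictors. A *link* $a$ is a sequence of functions $a_t:\mathcal X\to[-1,1]$.

**Lemma 6** *Let $\mathcal A$ be a finite indexed family of links, with rates $\eta_a\in(0,1/2]$ and weights $p_a>0$ such that $\sum_ap_a\le1$. There is an algorithm with the following guarantee. For every data sequence, every $\mathcal B\subseteq\mathcal A$, and all $z_1,\dots,z_T\in\{-1,+1\}$, the sum of its mistake probabilities exceeds $\sum_t\mathbf 1[z_t\ne y_t]$ by at most*
$$1+\sum_{a\in\mathcal B}\Big(\frac1{\eta_a}\ln\frac1{p_a\eta_a}+\eta_a\sum_ta_t(x_t)^2\Big)+\sum_t\Big|\frac{z_t}2-\sum_{a\in\mathcal B}a_t(x_t)\Big|.$$

**Proof:** Start with $M^a_0=1$. At time $t$, compute $h_t=\sum_ap_a\eta_aM^a_{t-1}a_t(x_t)$, and predict $+1$ with probability $1/2+h_t$, clipped to $[0,1]$. Let $r_t=y_t$ if $y_th_t<1/2$, and $r_t=0$ otherwise. Update
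$$M^a_t=M^a_{t-1}\big(1+\eta_ar_ta_t(x_t)\big).$$

If $r_t=0$, the mistake probability is zero. Otherwise it is at most $1/2-y_th_t$. In both cases it exceeds $\mathbf 1[z_t\ne y_t]$ by at most $r_t(z_t/2-h_t)$.

The inequalities $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$ and $\ln(p_a\eta_aM^a_T)\le p_a\eta_aM^a_T$ give
$$\sum_tr_ta_t(x_t)\le p_aM^a_T+\frac1{\eta_a}\ln\frac1{p_a\eta_a}+\eta_a\sum_ta_t(x_t)^2.$$
By the definition of $h_t$,
$$\sum_{a\in\mathcal B}p_aM^a_T\le\sum_{a\in\mathcal A}p_aM^a_T\le1+\sum_tr_th_t.$$
Sum the first display over $\mathcal B$, apply the second, and use $|r_t|\le1$ to replace $\sum_{a\in\mathcal B}a_t(x_t)$ by $z_t/2$. ■

Our links will be differences between successive approximations of the competing sequence. To allow approximations outside the parameter set, we define $f_w$ for all $w\in\mathbb R^d$. For hyperplanes, let $f_w(x)=\mathrm{sign}(w\cdot x)$. For thresholds, use the point of $[0,1]$ closest to $w$, so that $f_w(x)=\mathrm{sign}(x-w)$ for $x<1$ and $f_w(1)=+1$. In both cases, for fixed $x$, the value $f_w(x)$ is the sign of an affine function of $w$.

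For $u$ in the original parameter set, any $w\in\mathbb R^d$, and any $\lambda$-good $D$,
$$D(f_u\ne f_w)\le\lambda\big(1+\pi\|u-w\|/\gamma\big).\tag{5}$$
For thresholds, this follows by moving in steps of size at most $\gamma$. The same argument applies to hyperplanes when $\|u-w\|<1$, since the angle is then at most $\pi\|u-w\|/2$. When $\|u-w\|\ge1$, the right side is at least $1$.

Fix a time interval $I$ of length $n$. A *path* is an element $g\in(\mathbb R^d)^I$, with norm $\|g\|_I=(\frac1n\sum_{t\in I}\|g_t\|^2)^{1/2}$. A *legal path* is the parameter sequence of a legal sequence. For two paths, define
$$N(g,g')=\sum_{t\in I}\mathbf 1[f_{g_t}(x_t)\ne f_{g'_t}(x_t)],\qquad A(g,g')=\sum_{t\in I}D_t(f_{g_t}\ne f_{g'_t}),\qquad X=N-2A.$$
A Bernoulli variable $B$ with mean $p$ satisfies $\mathrm Ee^B\le e^{2p}$. Conditioning on one step at a time, we get
$$\mathrm E\,e^{X(g,g')}\le1\quad\text{for all fixed }g,g'.\tag{6}$$
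The function $A$ satisfies the triangle inequality. By (5) and Cauchy–Schwarz, on every run of the game,
$$A(u,g)\le\lambda n\big(1+\pi\|u-g\|_I/\gamma\big)\quad\text{for all legal }u\text{ and all }g.\tag{7}$$

Identify $I$ with $\{1,\dots,n\}$. Expand paths in the basis $\cos(\pi r(t-\frac12)/n)$, $0\le r<n$, normalized so that $\|g\|_I^2=\sum_r\|\hat g_r\|^2$. These cosines are the eigenvectors of the Laplacian of the $n$-vertex path graph, with eigenvalues $4\sin^2(\pi r/(2n))\ge4r^2/n^2$. A legal path has $\|u_{t+1}-u_t\|\le\gamma$, so
$$\sum_rr^2\|\hat u_r\|^2\le\gamma^2n^2/4.\tag{8}$$

Let $V_j$ be the space of paths that use only frequencies $r<2^j$, and let $H=d\ln(8/\gamma)\ge d$. The next lemma is a form of Talagrand's ellipsoid argument [19]. It says that a legal path cannot be hard to approximate on all scales at once. The proof is in the appendix.

**Lemma 7** *To every legal path $u$ on $I$ one can assign paths $g^j\in V_j$ and numbers $v_j\in(0,1]$, for $j\ge0$, such that:*

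*(a) $\|u-g^j\|_I\le2\gamma n2^{-j}v_j$ and $v_j\le2v_{j+1}$;*

*(b) $\sum_jv_j^2\le4$;*

*(c) as $u$ varies, the prefix $(v_0,g^0,\dots,v_j,g^j)$ takes at most $\exp(H+7d2^j)$ values.*

We must also control the disagreements between a path and its last approximation. Inequality (6) does not apply to a path chosen in hindsight, and Theorem 2 shows that for general classes this is a real obstacle. For our classes, each disagreement survives a symmetric perturbation with probability at least $1/2$. One path with many disagreements thus yields a whole Gaussian family with many disagreements on average, and (6) makes that unlikely.

**Lemma 8** *Fix $I$ and $j$, and let $b=\gamma n2^{-j}$. There is a centered Gaussian path $\zeta$, independent of the game, with the following property. On every run, for every legal $u$ and every $g\in V_j$ with $\|u-g\|_I\le2b$,*
$$N(g,u)\le C\big(\lambda n+\lambda n^22^{-j}+d2^j\big)+2\ln\mathrm E_\zeta\,e^{X(g,g+\zeta)}.$$

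**Proof:** Let $M=2^j$. Take independent coefficients $\hat\zeta_r\sim\mathcal N(0,\tau_r^2\,\mathrm{Id})$, where
$$\tau_r^2=\frac{b^2}{dM}\ \text{ for }r<M,\qquad\tau_r^2=\frac{b^2M}{dr^2}\ \text{ for }r\ge M.$$
Then $\mathrm E\|\zeta\|_I^2\le3b^2$. Since $\hat g_r=0$ for $r\ge M$, inequality (8) shows that the KL divergence of the law of $u+\zeta$ from that of $g+\zeta$ is
$$\sum_r\frac{\|\hat u_r-\hat g_r\|^2}{2\tau_r^2}\le\frac{dM}{2b^2}\cdot4b^2+\frac d{2b^2M}\cdot\frac{\gamma^2n^2}4\le3dM.$$

Because $f_w(x_t)$ is the sign of an affine function of $w$ and $\zeta_t$ is symmetric, $f_{u_t+\zeta_t}(x_t)=f_{u_t}(x_t)$ with probability at least $1/2$. Hence $N(g,u)\le2\,\mathrm E_\zeta N(g,u+\zeta)$.

The change of measure inequality $\mathrm E_Q\phi\le\mathrm{KL}(Q\|P)+\ln\mathrm E_Pe^\phi$, applied to $\phi=X(g,\cdot)$, gives
$$\mathrm E_\zeta N(g,u+\zeta)\le2\,\mathrm E_\zeta A(g,u+\zeta)+3dM+\ln\mathrm E_\zeta e^{X(g,g+\zeta)}.$$
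Finally, (7) and the triangle inequality through $u$ give $\mathrm E_\zeta A(g,u+\zeta)\le C\lambda n(1+b/\gamma)$. ■

**Theorem 9** *For thresholds and hyperplanes with $\lambda d\le1$, and for all $T$ and $K$,*
$$R^{\rm hind}_{T,K}\le C\sqrt{\lambda d}\,L^{3/4}+C\sqrt{\frac{(K+1)\,d\ln(8/\gamma)}T}.$$
*The algorithm uses $\lambda$, $\gamma$, and $T$, but does not need to know $K$.*

The second term pays for locating the competing sequence at the start and after each shift, and we do not claim that it is tight. The first term is the lasting cost of drift, and it does not depend on $\gamma$. Combining this theorem with Theorem 5 gives our main result.

**Corollary 10** *For thresholds and hyperplanes with $\lambda d\le1$, if $\lambda T\ge C(K+1)\ln(8/\gamma)$, then both $R^{\rm fix}_{T,K}$ and $R^{\rm hind}_{T,K}$ are $\Theta\big(\sqrt{\lambda d}\,\ln^{3/4}(e/(\lambda d))\big)$, with absolute constants.*

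The optimal long-run error for thresholds in the realizable setting is $\Theta(\sqrt\lambda)$ [7, Theorems 5 and 6]. Arbitrary labels therefore cost a factor of order exactly $\ln^{3/4}(1/\lambda)$.

**Proof of Theorem 9:** We first suppose that $T\le(8/\gamma)^2$, so that $\ln T\le2H$.

*The algorithm.* For each interval $I\subseteq\{1,\dots,T\}$ of length $n\ge H$, let
$$\epsilon=\max\{\sqrt{\lambda d},\sqrt{H/n}\}\le1.$$
Let $j_0$ and $j_1$ be the least nonnegative integers with $2^{j_0}\ge\lambda n$ and $2^{j_1}\ge\lambda n/\epsilon$. For each $j$ with $j_0\le j\le j_1$ and each possible prefix $(v_0,g^0,\dots,v_j,g^j)$ in Lemma 7, create a link $a$ and a number $W_a$. The link is zero outside $I$, and on $I$ we set
$$a_t=\tfrac12f_{g^j_t},\qquad W_a=n\qquad\text{if }j=j_0,$$
$$a_t=\tfrac12\big(f_{g^j_t}-f_{g^{j-1}_t}\big),\qquad W_a=\lambda n+\lambda n^22^{-j}v_j\qquad\text{if }j>j_0.$$
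With $\ell_j=8(H+d2^j)$, let
$$p_a=e^{-\ell_j},\qquad\eta_a=\min\{1/2,\sqrt{\ell_j/W_a}\}.$$
There are at most $T^2\le e^{4H}$ intervals. By Lemma 7(c), the links of level $j$ have total weight at most $e^{-d2^j}\le2^{-j-1}$, so $\sum_ap_a\le1$. We run the algorithm of Lemma 6. Since $W_a\le2T$, we have $\ln(1/(p_a\eta_a))\le2\ell_j$.

*Controlling all links at once.* Let
$$Y=\sum_{a:\,j>j_0}p_a\,e^{X(g^{j-1},g^j)}+\sum_{a:\,j=j_1}p_a\,\mathrm E_\zeta e^{X(g^j,g^j+\zeta)},$$
where each term uses the interval, level, and prefix of its link, and $\zeta$ is as in Lemma 8. By (6), $\mathrm EY\le2$. Let $\Lambda=1+\ln(1+Y)$. Then $\Lambda^2\le2(1+Y)$, so $\mathrm E\Lambda^2\le6$. Each term is at most $Y$, so for the respective links,
$$X(g^{j-1},g^j)\le\Lambda\ell_j,\qquad\ln\mathrm E_\zeta e^{X(g^{j_1},g^{j_1}+\zeta)}\le\Lambda\ell_{j_1}.\tag{9}$$

*The cost of one piece.* Fix a run of the game and any $K$-shift legal sequence, with parameters $u_t$. Cut it into at most $K+1$ legal pieces. Apply Lemma 6 with $z_t=f_{u_t}(x_t)$, taking for $\mathcal B$ the links that Lemma 7 assigns to the pieces of length at least $H$. A piece of length $n<H$ has no links and contributes $n/2\le\sqrt{nH}$ to the bound.

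Now consider a piece of length $n\ge H$. The definitions give
$$j_1-j_0+1\le2+\log_2(1/\epsilon)\le\min\{3L,2/\epsilon\},\qquad d2^{j_1}\le d+2\lambda dn/\epsilon\le3n\epsilon.$$
Since $H\le n\epsilon^2$ and $\lambda\le\epsilon^2$, it follows that
$$\sum_{j=j_0}^{j_1}(\ell_j+\lambda n)\le Cn\epsilon.\tag{10}$$

The links of the piece sum to $\frac12f_{g_t^{j_1}}$, so the piece contributes $N(g^{j_1},u)$ to the last term in Lemma 6. We have $\lambda n^22^{-j_1}\le n\epsilon$. Lemma 8, (9), and (10) therefore give $N(g^{j_1},u)\le C\Lambda n\epsilon$.

For its link of level $j>j_0$, inequality (7) and Lemma 7(a) give $A(g^{j-1},g^j)\le CW_a$. By (9),
$$\sum_ta_t(x_t)^2=N(g^{j-1},g^j)\le CW_a+\Lambda\ell_j.$$
For $j=j_0$, the sum of squares is at most $n=W_a$. By the choice of $\eta_a$, each link thus contributes at most $C(\sqrt{\ell_jW_a}+\Lambda\ell_j)$ in Lemma 6.

For $j=j_0$, we have $\ell_jW_a\le8n(H+d+2\lambda dn)\le32n^2\epsilon^2$. For $j>j_0$, we have $\lambda n2^{-j}\le2^{j_0-j}$, and so
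$$\sqrt{\ell_jW_a}\le\ell_j+\lambda n+\sqrt{8Hn\,2^{j_0-j}}+n\sqrt{8\lambda d\,v_j}.$$
The first three terms sum over $j$ to at most $Cn\epsilon$. For the last, Hölder's inequality and Lemma 7(b) give
$$\sum_{j_0<j\le j_1}\sqrt{v_j}\le(j_1-j_0)^{3/4}\Big(\sum_jv_j^2\Big)^{1/4}\le CL^{3/4}.$$
Altogether, the piece contributes at most $C\Lambda\big(n\sqrt{\lambda d}\,L^{3/4}+\sqrt{nH}\big)$.

*Summing the pieces.* By Cauchy–Schwarz, simultaneously for all $K$ and all $K$-shift legal sequences, the sum of the learner's mistake probabilities exceeds the loss of the sequence by at most
$$C\Lambda\Big(T\sqrt{\lambda d}\,L^{3/4}+\sqrt{(K+1)TH}\Big).\tag{11}$$
Taking expectations proves the theorem when $T\le(8/\gamma)^2$.

For larger $T$, restart every $\lfloor(8/\gamma)^2\rfloor$ steps. This gives at most $1+\gamma^2T$ epochs. Apply (11) in each epoch $i$, with its own length $T_i$, number of shifts $K_i$, and variable $\Lambda_i$. However the shifts are distributed,
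$$\sum_i\Lambda_i\sqrt{(K_i+1)T_iH}\le\sqrt{(K+1+\gamma^2T)H}\ \Big(\sum_i\Lambda_i^2T_i\Big)^{1/2}.$$
The right side has expectation at most $\sqrt{6(K+1+\gamma^2T)TH}$. Since $\gamma^2H\le3\gamma d\le3\pi\lambda d$, the theorem follows. ■

## A Additional Proofs

### A.1 Proof of Lemma 3

For thresholds, let $D$ be uniform on $[0,\gamma/\lambda]$, and let $F_w$ have threshold $(\gamma/\lambda)(1/2+w)$. Then $D$ is $\lambda$-good and $D(F_w\ne F_{w'})=|w-w'|$. Changing $w$ by at most $\lambda$ moves the threshold by at most $\gamma$.

For hyperplanes, let $\kappa=\gamma/(\pi\lambda)\le1$ and $\Gamma=\mathrm{diag}(\kappa,1,\dots,1)$. Let $D$ be the law of $\Gamma G/\|\Gamma G\|$, where $G$ is a standard Gaussian vector. This is uniform when $\kappa=1$. Since $\mathrm{sign}(u\cdot\Gamma G)=\mathrm{sign}(\Gamma u\cdot G)$,
$$D(f_u\ne f_{u'})=\angle(\Gamma u,\Gamma u')/\pi.$$

When a nonzero vector $z$ moves with velocity $\dot z$, its direction turns at speed at most $\|\dot z\|/\|z\|$. Apply this to $z=\Gamma u$ as $u$ moves along a great circle. Since $\|\Gamma u\|\ge\kappa$ and $\Gamma$ has operator norm $1$, we get $\angle(\Gamma u,\Gamma u')\le\angle(u,u')/\kappa$. Hence $D$ is $\lambda$-good. Applying the same observation along a segment gives
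$$\angle\big((1,w),(1,w')\big)\le\|w-w'\|\qquad\text{for all }w,w'\in\mathbb R^{d-1}.$$

Let $F_w$ have normal vector proportional to $(1,\kappa w)$. If $\|w-w'\|\le\lambda$, the two normals are at angle at most $\kappa\lambda\le\gamma$, so the functions are near.

Since $\Gamma(1,\kappa w)=\kappa(1,w)$, we have $D(F_w\ne F_{w'})=\alpha/\pi$, where $\alpha=\angle((1,w),(1,w'))\le\|w-w'\|$. This gives the upper bound. For the lower bound, the parallelogram spanned by $(1,w)$ and $(1,w')$ has area at least $\|w-w'\|$, and both vectors have squared norm at most $5/4$. Thus $\alpha\ge\sin\alpha\ge\frac45\|w-w'\|$. It remains to note that $4/(5\pi)>1/4$. ■

### A.2 Proof of Lemma 7

Let $P_j$ be the orthogonal projection onto $V_j$, and put $e_j=2^j\|u-P_ju\|_I/(\gamma n)$. By (8),
$$\sum_{j\ge0}e_j^2=\frac1{\gamma^2n^2}\sum_{r\ge1}\|\hat u_r\|^2\sum_{j:\,2^j\le r}4^j\le\frac4{3\gamma^2n^2}\sum_rr^2\|\hat u_r\|^2\le\frac13.$$

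Let $v_0=1$. For $j\ge1$, let $v_j$ be the smallest integer power of two that is at least $\max\{e_j,v_{j-1}/2\}$. Then $2^{-j}\le v_j\le1$, so $v_j$ takes at most $j+1$ values. Also $v_j\le\max\{2e_j,v_{j-1}/2\}$. Every partial sum $S=\sum_{j\le i}v_j^2$ therefore satisfies $S\le1+4/3+S/4$, which proves (b).

Write $b_j=\gamma n2^{-j}v_j$, so that $\|u-P_ju\|_I\le b_j$ and $b_{j-1}\le4b_j$. To prove (a), it suffices to choose $g^j\in V_j$ within distance $b_j$ of $P_ju$. We use the standard fact that a Euclidean ball of radius $R$ in dimension $p$ has a $\delta$-net of size at most $(1+2R/\delta)^p$.

The path $P_0u$ is constant, and its value lies in the unit ball. Choose $g^0$ from a fixed $\gamma$-net of that ball. There are at most $(1+2/\gamma)^d\le e^H$ choices, and $\gamma\le b_0$.

For $j\ge1$, we have $g^{j-1}\in V_j$, so
$$\|P_ju-g^{j-1}\|_I\le\|u-g^{j-1}\|_I\le2b_{j-1}\le8b_j.$$
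Choose $g^j$ from a fixed $b_j$-net of the ball of radius $8b_j$ around $g^{j-1}$ in $V_j$. Given $g^{j-1}$ and $v_j$, there are at most $17^{d2^j}$ choices. The logarithm of the number of prefixes is thus at most
$$H+\sum_{i=1}^j\big(\ln(i+1)+d2^i\ln17\big)\le H+7d2^j,$$
which proves (c). ■
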